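# The noise cost of extendibility and a de Finetti theorem for the regularized relative entropy of entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berta, Brandão, Majenz, and Wilde showed that noise at any rate above twice the squashed entanglement makes many copies of a bipartite state highly extendible, provided that the noise may also act on a well-chosen third system. We determine the price of extendibility without that system. Let two parties apply coordinated local random unitaries to $n$ copies of a finite-dimensional state and a separable catalyst of $O(n)$ qubits. The least rate of noise that brings the state close to a $k$-extendible one, with $k\to\infty$ arbitrarily slowly, equals the regularized relative entropy of entanglement $E_R^\infty$. This is also the cost of full separability. A strong converse holds, and the lower bound applies in particular when one party acts alone. For the $d$-dimensional antisymmetric state the cost exceeds $0.2$ bits, although the squashed entanglement is $O(1/d)$. The proof rests on a de Finetti theorem in which $k$ need not grow with the dimension: every $k$-extendible state has $E_R^\infty\le 2[H(A)+H(B)]/\lfloor\log_2k\rfloor$. This is optimal up to a constant factor for every $k\ge2$.

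## I. Introduction

One way to measure a correlation is to count the random bits needed to destroy it. Groisman, Popescu, and Winter [3] found that local random unitaries erase all correlations in many copies of $\rho_{AB}$ at a rate equal to the mutual information. Berta, Brandão, Majenz, and Wilde [1,2] proved a conditional version. Noise at rate $I(A;B|E)$, applied to the $AE$ systems of a state $\rho_{ABE}$, makes $A$ recoverable from $E$ and preserves the $BE$ marginal, and no smaller rate suffices.

Section IX of [1] applies this to the squashed entanglement [4],
$$E_{\rm sq}(\rho_{AB})\equiv\tfrac12\inf I(A;B|E),$$
where the infimum is over extensions of $\rho_{AB}$. A recoverable system can be recovered repeatedly. Noise at any rate above $2E_{\rm sq}$ therefore leaves Alice and Bob close to a $k$-extendible state, with $k\propto n^2$ and a catalyst of $O(n)$ qubits. The authors read this as an interpretation of squashed entanglement through extendibility.

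The conclusion concerns only Alice and Bob, but the protocol needs an optimal system $E$ inside Alice's laboratory. We ask how far the result can be improved by removing that system. *How much noise does it take to make $\rho_{AB}^{\otimes n}$ highly extendible?*

Making the state separable costs $E_R^\infty$ when both parties act and separable catalysts are allowed [5,6]. There are three reasons to expect extendibility to be much cheaper.

1. Trace-norm de Finetti theorems need $k$ to grow polynomially with a local dimension [8], hence exponentially with $n$.
2. The theorems that work for $k$ polynomial in $n$ concern restricted measurements, such as one-way LOCC [9–11].
3. The relative entropy distance to the $k$-extendible states [12] never exceeds $\log k$. The usual converse for resource erasure thus gives rate zero.

We show that, with catalysts of linear size, extendibility is nevertheless no cheaper than separability. Conditional erasure itself is a main tool in the proof.

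## II. Main result

Let $\mathcal X(\rho)$ be the least rate of coordinated local noise that makes $\rho_{AB}^{\otimes n}$ approximately $k$-extendible, with $k\to\infty$ and a separable catalyst of $O(n)$ qubits. Let $\mathcal X_A(\rho)$ be the same quantity when only Alice acts, as in [1]. For every state on finite-dimensional systems,
$$\mathcal X_A(\rho)\ \ge\ \mathcal X(\rho)\ =\ E_R^\infty(\rho) \tag{1}$$
(Theorem 5). Below this rate, the fidelity with every $k$-extendible state tends to zero (Theorem 6). Consequently no constant multiple of $E_{\rm sq}$ suffices in general without access to $E$. The restriction on the catalyst cannot be dropped from the equality in (1); see Remark 1.

The lower bound comes from a statement about a single state (Theorem 2). If $\gamma_{AB}$ is $k$-extendible and $k\ge2$, then
$$E_R^\infty(\gamma)\le\frac{2\,[H(A)_\gamma+H(B)_\gamma]}{\lfloor\log k\rfloor}. \tag{2}$$
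A highly extendible state can be nearly orthogonal to all separable states, but by (2) it has little entanglement per qubit. In particular, level $k=2^{O(1/\delta)}$ of the extendibility hierarchy [26] detects every state with $E_R^\infty\ge\delta\log(|A||B|)$, whatever the dimensions. The de Finetti theorems cited above give no such conclusion at constant $k$.

Section III collects the known results that we use, and Section IV defines the task. Section V proves (2). Sections VI and VII prove the two directions of (1). Section VIII draws the consequences for squashed entanglement, and Section IX lists what remains open. The Appendix contains the strong converse.

## III. Background

### A. Notation and extendible states

All systems are finite-dimensional, and logarithms are binary. We write $\pi$ for a maximally mixed state, $D$ for the relative entropy, $h_2$ for the binary entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Recall that $\frac12\|\rho-\sigma\|_1\le\sqrt{1-F(\rho,\sigma)}$.

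A state $\gamma_{AB}$ is *$k$-extendible* if it is the $A_1B$ marginal of a state $\gamma_{A_1\cdots A_kB}$ that is invariant under permutations of the $A_i$. Separable states are $k$-extendible for all $k$.

The fidelity of recovery $F(A;B|E)_\omega$ is the maximum of $F(\omega_{ABE},\mathcal R(\omega_{BE}))$ over channels $\mathcal R_{E\to AE}$. It is at least $2^{-I(A;B|E)_\omega}$ [16]. Iterating the recovery channel shows ([15]; [1, Sec. IX]) that
$$F(A;B|E)_\omega\ge1-\varepsilon\ \Longrightarrow\ F(\omega_{AB},\gamma_{AB})\ge1-k^2\varepsilon\ \text{ for some $k$-extendible }\gamma. \tag{3}$$

### B. Relative entropy of entanglement

Define
$$E_R(\omega)\equiv\min_{\sigma\ \rm separable}D(\omega\|\sigma),\qquad E_R^\infty(\omega)\equiv\lim_{n\to\infty}\tfrac1nE_R(\omega^{\otimes n}).$$
The cut is always between Alice's systems and Bob's. We use three properties.

**(P1)** We have $E_R^\infty\le E_R$ and $E_R^\infty(\omega^{\otimes n})=nE_R^\infty(\omega)$. Local channels coordinated by shared randomness do not increase $E_R^\infty$.

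**(P2)** [13, Cor. 8] If $\frac12\|\omega-\omega'\|_1\le\eta\le1$ and $d$ is the smaller local dimension, then
$$|E_R^\infty(\omega)-E_R^\infty(\omega')|\le\eta\log d+g(\eta),\qquad g(\eta)\equiv(1+\eta)\,h_2\!\left(\tfrac{\eta}{1+\eta}\right)\le2 .$$

**(P3)** [14] Let $\omega=\sum_{i=1}^Mp_i\xi_i$, where each $\xi_i$ is obtained from $\xi$ by a product unitary. Then $E_R^\infty(\xi)\le E_R^\infty(\omega)+\log M$. This follows by applying the inequality $\sum_ip_iD(\xi_i\|\sigma)\le D(\omega\|\sigma)+\log M$ to tensor powers.

The antisymmetric state $\alpha_d$ is the normalized projector onto the antisymmetric subspace of $\mathbb C^d\otimes\mathbb C^d$. It is a marginal of the totally antisymmetric state of $d$ particles, so it is $(d-1)$-extendible. Christandl, Schuch, and Winter [7] proved
$$E_R^\infty(\alpha_d)\ge\log\sqrt{4/3}>0.2,\qquad E_{\rm sq}(\alpha_d)\le\log\frac{d+2}{d}, \tag{4}$$
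the first for all $d\ge2$ and the second for even $d$.

### C. Conditional erasure

We need the following form of conditional erasure ([1, Sec. VII]; [2, Thm. 1]). Fix $\rho_{ABE}$ and $\delta,\eta>0$. For all large $n$ there is a mixture of at most $2^{n[I(A;B|E)+\delta]}$ unitaries on $A^nA'E^n$ that takes $\rho_{ABE}^{\otimes n}\otimes\pi_{A'}$ to within trace distance $\eta$ of a state $\tau_{A^nA'}\otimes\rho_{BE}^{\otimes n}$.

This implies an inequality due to Brandão, Christandl, and Yard.

**Lemma 1** ([9, Lemma 1]). *Every state $\rho_{ABE}$ satisfies*
$$E_R^\infty(\rho_{AE:B})\le E_R^\infty(\rho_{E:B})+I(A;B|E)_\rho .$$

**Proof.** Apply (P3) to the erasure protocol, and then (P2) with $d\le|B|^n$. By (P1), the local factors $\pi$ and $\tau$ can be ignored. Hence
$$nE_R^\infty(\rho_{AE:B})\le nE_R^\infty(\rho_{E:B})+n[I(A;B|E)+\delta]+n\eta\log|B|+2 .$$
Divide by $n$, and let $n\to\infty$ and then $\delta,\eta\to0$. ∎

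## IV. Extendibility protocol

An *$(n,M,k,\varepsilon)$ extendibility protocol* for $\rho_{AB}$ specifies a separable catalyst $\theta_{A'B'}$ and an ensemble $\{p_i,\,U^i_{A^nA'}\otimes V^i_{B^nB'}\}_{i=1}^M$ of product unitaries. Its output is
$$\omega\equiv\sum_ip_i\,(U^i\otimes V^i)(\rho_{AB}^{\otimes n}\otimes\theta_{A'B'})(U^i\otimes V^i)^\dagger .$$
We require $F(\omega,\gamma)\ge1-\varepsilon$ for some state $\gamma$ that is $k$-extendible on $A^nA'$. This is the noise model of [5] with a weaker goal.

The protocol is *one-sided* if $B'$ is trivial and every $V^i$ is the identity. This is the local unitary randomizing model of [1] with no system $E$. It includes their Landauer–Bennett model, because discarding a subsystem can be replaced by depolarizing it.

**Definition 1** (Achievable rate). Call $R$ achievable if there is a sequence of $(n,M_n,k_n,\varepsilon_n)$ protocols with
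$$\limsup_n\tfrac1n\log M_n\le R,\qquad k_n\to\infty,\qquad\varepsilon_n\to0,\qquad\log(|A'||B'|)=O(n).$$

**Definition 2** (Extendibility cost). The cost $\mathcal X(\rho)$ is the infimum of the achievable rates. The one-sided cost $\mathcal X_A(\rho)$ is the infimum of the rates achievable by one-sided protocols.

**Remark 1.** Some bound on the catalyst is necessary. Bob can append $k-1$ registers, each in the state $\rho_B^{\otimes n}$, and apply a random cyclic shift to his $k$ registers. The result is exactly $k$-extendible. An extension consists of $k$ independent copies of $\rho_{AB}^{\otimes n}$ with Alice's halves permuted at random.

This protocol uses $\log k$ bits of noise and a catalyst of $n(k-1)\log|B|$ qubits. Since $k_n$ may grow arbitrarily slowly, any superlinear allowance in Definition 1 would make $\mathcal X$ vanish.

## V. From conditional erasure to a de Finetti theorem

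We first show that correlations between two entangled pairs cannot lower $E_R^\infty$. Together with Lemma 1, this bounds $E_R^\infty$ by a difference of mutual informations. We then show that the difference is small for a suitable part of any $k$-extension.

### A. Correlations between entangled pairs

The next proof uses two known devices. One is the telescoping argument behind the quantum Marton inequality [17]. The other is that weak noise makes a log-density Lipschitz [18]. Closely related robustness results have been obtained for $E_R$ on almost-i.i.d. states [19] and for the entanglement cost [20]. We claim no priority for the lemma, and prove the form that we need.

**Lemma 2.** *For every state $\omega$ shared between $A_1A_2$ and $B_1B_2$,*
$$E_R^\infty(\omega_{A_1B_1}\otimes\omega_{A_2B_2})\le E_R^\infty(\omega).$$

**Proof.** Put $X=A_1B_1$, $Y=A_2B_2$, and $d=|Y|$. It suffices to prove
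$$E_R^\infty(\omega_X\otimes\omega_Y)\le D(\omega\|\sigma) \tag{5}$$
for every full-rank separable $\sigma$. The infimum of the right side is $E_R(\omega)$, and applying the resulting bound to tensor powers of $\omega$ gives the lemma.

Let $\mathcal D$ replace $Y$ by $\pi_Y$ with probability $p\in(0,1)$, and set $\omega'=\mathcal D(\omega)$. Let $\mathcal T$ apply a uniformly random permutation to $Y_1,\dots,Y_L$, leaving $X^L$ in place. Alice and Bob can implement both channels with shared randomness. Define
$$\Omega=\mathcal T(\omega'^{\otimes L}),\qquad\Sigma=\mathcal T(\mathcal D(\sigma)^{\otimes L}).$$
Then $\Sigma$ is separable and has full rank, and $D(\Omega\|\Sigma)\le L\,D(\omega\|\sigma)$. The marginals of $\Omega$ on $X^L$ and $Y^L$ are $\omega_X^{\otimes L}$ and $\omega_Y'^{\otimes L}$.

*The two marginals are weakly correlated.* Consider the Schur–Weyl decomposition $Y^L=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$, in which permutations act on $\mathcal V_\lambda$. The channel $\mathcal T$ measures $\lambda$ and replaces $\mathcal V_\lambda$ by a maximally mixed state. It therefore factors through a system of dimension
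$$\sum_\lambda\dim\mathcal U_\lambda\le\sum_\lambda(\dim\mathcal U_\lambda)^2=\binom{L+d^2-1}{L}\le(L+1)^{d^2}.$$
The $Y_t$ are independent in $\Omega$, so
$$\sum_{t=1}^LI(Y_t;X^LY_1\cdots Y_{t-1})_\Omega=I(X^L;Y^L)_\Omega\le2d^2\log(L+1). \tag{6}$$

*The operator $\log\Sigma$ depends weakly on each $Y_t$.* Write $\Sigma_t=\operatorname{Tr}_{Y_t}\Sigma$. Then
$$\frac pd\,I_{Y_t}\otimes\Sigma_t\ \le\ \Sigma\ \le\ d\,I_{Y_t}\otimes\Sigma_t .$$
The left inequality holds because $\mathcal D^{\otimes L}$ commutes with $\mathcal T$, so $\Sigma$ is an output of $\mathcal D$ acting on $Y_t$. The right inequality holds for every positive operator. Operator monotonicity of the logarithm gives
$$\|\log\Sigma-I_{Y_t}\otimes\log\Sigma_t\|_\infty\le\log(d/p). \tag{7}$$

*Replacing $\Omega$ by the product of its marginals.* Let
$$\Omega^{(t)}=\Omega_{X^LY_1\cdots Y_t}\otimes\omega_Y'^{\otimes(L-t)}.$$
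Then $\Omega^{(L)}=\Omega$ and $\Omega^{(0)}=(\omega_X\otimes\omega_Y')^{\otimes L}$. We have
$$\begin{aligned}
\big|\operatorname{Tr}[(\Omega-\Omega^{(0)})\log\Sigma]\big|
&\le\log(d/p)\sum_t\|\Omega^{(t)}-\Omega^{(t-1)}\|_1\\
&\le\log(d/p)\sum_t\sqrt{2\,I(Y_t;X^LY_1\cdots Y_{t-1})_\Omega}\\
&\le2d\log(d/p)\sqrt{L\log(L+1)} .
\end{aligned}$$
The first step uses (7) and the fact that $\Omega^{(t)}-\Omega^{(t-1)}$ has zero partial trace over $Y_t$. The second is Pinsker's inequality. The third is the Cauchy–Schwarz inequality together with (6).

Subadditivity gives $H(\Omega^{(0)})\ge H(\Omega)$. Therefore
$$D(\Omega^{(0)}\|\Sigma)\le D(\Omega\|\Sigma)+o(L)\le L\,D(\omega\|\sigma)+o(L).$$
Dividing by $L$ and letting $L\to\infty$ yields $E_R^\infty(\omega_X\otimes\omega'_Y)\le D(\omega\|\sigma)$. Letting $p\to0$ and using (P2) proves (5). ∎

### B. Conditional erasure on both sides

**Theorem 1.** *For every extension $\gamma_{A\tilde AB\tilde B}$ of a state $\gamma_{AB}$,*
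$$E_R^\infty(\gamma_{AB})\le I(A\tilde A;B\tilde B)_\gamma-I(\tilde A;\tilde B)_\gamma .$$

**Proof.** Call the right side $\Delta$. Give $\tilde A$ to Alice and $\tilde B$ to Bob, and set $v_L=E_R^\infty(\gamma_{\tilde A\tilde B}\otimes\gamma_{AB}^{\otimes L})$. Then
$$\begin{aligned}
v_{L+1}&\le E_R^\infty(\gamma_{A\tilde AB\tilde B}\otimes\gamma_{AB}^{\otimes L})\\
&\le E_R^\infty(\gamma_{\tilde AB\tilde B}\otimes\gamma_{AB}^{\otimes L})+I(A;B\tilde B|\tilde A)\\
&\le v_L+I(B;\tilde A|\tilde B)+I(A;B\tilde B|\tilde A)\\
&=v_L+\Delta .
\end{aligned}$$
The first inequality is Lemma 2, with the $AB$ systems of the first factor as one pair and everything else as the other. The second is Lemma 1 with Alice erasing $A$. The third is Lemma 1 with Bob erasing $B$. In both of these steps the $L$ extra copies form an independent tensor factor, so they do not change the conditional mutual information. The equality is the chain rule.

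By (P1), $L\,E_R^\infty(\gamma_{AB})\le v_L\le v_0+L\Delta$. Divide by $L$ and let $L\to\infty$. ∎

**Remark 2.** Half the infimum of $\Delta$ is the conditional entanglement of mutual information $E_I$ of Yang, Horodecki, and Wang [21], which is at least $E_{\rm sq}$. Theorem 1 states that $E_I\ge\frac12E_R^\infty$. By (4), the ratio $E_I/E_{\rm sq}$ is unbounded.

### C. Entanglement of extendible states

We now compare blocks of extending systems whose sizes double. A doubling argument of this kind was applied to antisymmetric states in [22], to disprove monogamy of $E_R^\infty$.

**Theorem 2.** *Let $k\ge2$. Every $k$-extendible state $\gamma_{AB}$ satisfies*
$$E_R^\infty(\gamma_{AB})\le\frac{2\,[H(A)_\gamma+H(B)_\gamma]}{\lfloor\log k\rfloor}.$$

**Proof.** Evaluate all entropies on a permutation-invariant extension $\gamma_{A_1\cdots A_kB}$, and put
$$\phi(j)\equiv\frac2jH(A_1\cdots A_j)+H(B|A_1\cdots A_j).$$
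Fix $j$ with $2j\le k$. Write $X_l=A_1\cdots A_l$, with $X_0$ trivial, and $Y=A_{j+1}\cdots A_{2j}$.

For $1\le l\le j$, apply Theorem 1 to the pair $A_lB$, with $\tilde A=X_{l-1}$ and $\tilde B=Y$. Note that the block $Y$ is placed on Bob's side. We obtain
$$\begin{aligned}
E_R^\infty(\gamma_{AB})&\le I(X_l;BY)-I(X_{l-1};Y)\\
&=I(X_l;Y)-I(X_{l-1};Y)+I(X_l;B|Y)\\
&\le I(X_l;Y)-I(X_{l-1};Y)+I(X_j;B|Y).
\end{aligned}$$
The equality is the chain rule, and the last step is strong subadditivity. Averaging over $l$ gives
$$E_R^\infty(\gamma_{AB})\le\frac1jI(X_j;Y)+I(X_j;B|Y)=\phi(j)-\phi(2j),$$
where the equality uses permutation invariance.

Let $r=\lfloor\log k\rfloor$, and sum over $j=1,2,4,\dots,2^{r-1}$. The result is
$$r\,E_R^\infty(\gamma_{AB})\le\phi(1)-\phi(2^r).$$
Finally, $\phi(1)\le2H(A)+H(B)$ and $\phi(2^r)\ge-H(B)$. ∎

**Remark 3** (Optimality). For all $k\ge2$ and $m\ge1$, the state $\alpha_{k+1}^{\otimes m}$ is $k$-extendible and has $H(A)+H(B)=2m\log(k+1)$. By (4),
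$$E_R^\infty(\alpha_{k+1}^{\otimes m})\ge\frac{H(A)+H(B)}{10\log(k+1)} .$$
Only the constant in Theorem 2 can therefore be improved, even for dimensions arbitrarily large compared with $k$.

## VI. Extendibility cost is lower bounded by $E_R^\infty$

**Theorem 3.** *Consider an $(n,M,k,\varepsilon)$ extendibility protocol for $\rho_{AB}$ with $k\ge2$, and put $Q=n\log(|A||B|)+\log(|A'||B'|)$. Then*
$$\log M\ge nE_R^\infty(\rho)-\left(\frac{2}{\lfloor\log k\rfloor}+\sqrt\varepsilon\right)Q-2 .$$
*Hence $\mathcal X(\rho)\ge E_R^\infty(\rho)$.*

**Proof.** With $\omega$ and $\gamma$ as in Section IV,
$$\begin{aligned}
nE_R^\infty(\rho)&\le E_R^\infty(\rho^{\otimes n}\otimes\theta)\\
&\le E_R^\infty(\omega)+\log M\\
&\le E_R^\infty(\gamma)+\sqrt\varepsilon\,Q+2+\log M\\
&\le\frac{2Q}{\lfloor\log k\rfloor}+\sqrt\varepsilon\,Q+2+\log M .
\end{aligned}\tag{8}$$
The four steps use (P1), (P3), (P2), and Theorem 2, in that order. For a sequence as in Definition 1 we have $Q=O(n)$, so the correction terms are $o(n)$. ∎

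## VII. From soft covering to separability

The disentangling protocols of [5,6] use convex splitting, whose catalyst has exponentially many qubits. To match Theorem 3 we need a catalyst of linear size. We keep their idea of hiding $\rho$ among copies of a separable state, but interleave single copies according to a covering code.

We use the quantum soft-covering lemma [23, Ch. 17]. Let an ensemble $\{p(z),\rho_z\}$ have average $\tau$ and Holevo information $\chi$, and let $\delta'>0$. Draw $\lceil2^{N(\chi+\delta')}\rceil$ strings independently from $p^{\otimes N}$. Then the expected trace distance between $\tau^{\otimes N}$ and the uniform mixture of the corresponding states $\rho_{z_1}\otimes\cdots\otimes\rho_{z_N}$ tends to zero.

**Theorem 4.** *For every $R>E_R^\infty(\rho)$ there are protocols with noise rate at most $R$ and a separable catalyst of $O(n)$ qubits whose outputs approach the separable states in trace distance. Hence $\mathcal X(\rho)\le E_R^\infty(\rho)$.*

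**Proof.** Let $\sigma$ be an interior point of the set of separable states. Such states attain $E_R(\rho)$ in the limit. Indeed, $\pi$ is an interior point, and mixing any separable state with a fraction $\eta$ of $\pi$ raises $D(\rho\|\cdot)$ by at most $-\log(1-\eta)$.

Choose $x\in(0,1)$ so small that $\tau=x\rho+(1-x)\sigma$ is separable. Consider the ensemble with $\rho_1=\rho$, $\rho_0=\sigma$, and $p(1)=x$. Its Holevo information is
$$\chi=xD(\rho\|\sigma)-D(\tau\|\sigma)\le xD(\rho\|\sigma).$$

Fix $\delta\in(0,\frac12)$, and set $N=\lfloor(1-\delta)n/x\rfloor$ and $K=\lceil2^{N(\chi+x\delta)}\rceil$. The Hamming weight of a random string lies in $[(1-2\delta)n,\,n]$ with probability tending to one. By soft covering, after replacing a vanishing fraction of the strings, we obtain $K$ strings with weights in this interval whose mixture is within $o(1)$ of $\tau^{\otimes N}$.

The catalyst is $\sigma^{\otimes N}$, and the parties proceed as follows.

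1. They pick one of the $K$ strings $z$ uniformly at random.
2. They apply the same permutation to their $n+N$ registers, so that position $t\le N$ holds $\rho_{z_t}$. The last $n$ positions hold the $n-|z|$ unused copies of $\rho$, followed by the $|z|$ unused copies of $\sigma$.
3. They apply uniformly random Heisenberg–Weyl operators to the first $s=\lfloor2\delta n\rfloor$ of those $n$ positions. These include every unused copy of $\rho$.

The output is within $o(1)$ of the separable state $\tau^{\otimes N}\otimes\pi^{\otimes s}\otimes\sigma^{\otimes(n-s)}$. The noise rate is
$$\frac1n\big[\log K+2s\log(|A||B|)\big]\le D(\rho\|\sigma)+\delta+4\delta\log(|A||B|)+o(1).$$
Thus every rate above $E_R(\rho)$ suffices. Apply this to $\rho^{\otimes m}$ for a fixed large $m$, and depolarize the fewer than $m$ copies left over. This gives every rate above $E_R^\infty(\rho)$. ∎

One-sided protocols are a special case of general ones, so Theorems 3 and 4 together prove the main result.

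**Theorem 5.** *For every state $\rho_{AB}$, the costs of Definition 2 satisfy*
$$\mathcal X_A(\rho)\ge\mathcal X(\rho)=E_R^\infty(\rho).$$

## VIII. Squashed entanglement

We return to the interpretation proposed in [1]. For even $d$, Theorem 5 and (4) give
$$\mathcal X_A(\alpha_d)\ge\mathcal X(\alpha_d)>0.2,\qquad 2E_{\rm sq}(\alpha_d)<6/d .$$
Removing Eve's system therefore multiplies the required noise by a factor $\Omega(d)$, even if Bob helps.

The comparison also fails in the other direction. The flower states have $E_{\rm sq}=1+\frac12\log d$, yet dephasing one of Alice's qubits makes them separable [14,24]. For them $\mathcal X_A\le1$.

The lower bound persists when Eve is present with the best possible system, if Alice may touch only a small part of it.

**Corollary 1.** *For each $n$, take any extension of $\rho_{AB}^{\otimes n}$ to a system $E=E_0E_1$ with $\log|E_0|\le wn$. The extension need not be a tensor power. Let Alice apply a mixture of at most $2^{nR}$ unitaries to $A^nA'E_0$, where $A'$ is an initially uncorrelated catalyst of $O(n)$ qubits. If the outputs satisfy $F(A^nA';B^n|E)_\omega\to1$, then*
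$$R+2w\ge E_R^\infty(\rho_{AB}).$$

**Proof.** Count $E_0$ as Alice's system, and depolarize it at the end using $2\log|E_0|$ further bits of noise. Properties (P1) and (P3) give
$$nE_R^\infty(\rho)\le E_R^\infty(\omega_{A^nA':B^n})+n(R+2w).$$
Let the fidelity of recovery be at least $1-\varepsilon_n$, with $0<\varepsilon_n\to0$, and take $k_n=\lfloor\varepsilon_n^{-1/3}\rfloor$. By (3), the state $\omega_{A^nA'B^n}$ has fidelity at least $1-\varepsilon_n^{1/3}$ with a $k_n$-extendible state. The last two steps of (8) then show that $E_R^\infty(\omega_{A^nA':B^n})=o(n)$. ∎

No disturbance condition was used. To deconstruct $\alpha_d$ at a rate $O(1/d)$ with a linear-size catalyst, Alice must act on at least $0.1-O(1/d)$ of Eve's qubits per copy.

Theorem 2 also limits how far $E_{\rm sq}$ can fall below $E_R^\infty$.

**Corollary 2.** *There is a universal constant $C$ such that every state with $E_R^\infty(\rho)>0$ satisfies*
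$$E_{\rm sq}(\rho)\ge(|A||B|)^{-C/E_R^\infty(\rho)} .$$

**Proof.** Since $E_R^\infty\le\log(|A||B|)$, any $C\ge4$ works when $E_{\rm sq}>1/16$.

Otherwise let $s\in(0,1/16]$ satisfy $s\ge E_{\rm sq}(\rho)$. Choose an extension with $I(A;B|E)\le2s/\ln2$. Its fidelity of recovery is at least $e^{-2s}\ge1-2s$.

Put $r=\lfloor\frac14\log(1/s)\rfloor\ge1$ and $k=2^r$. By (3), $\rho$ is within trace distance $\eta=\sqrt2\,s^{1/4}$ of a $k$-extendible state. Theorem 2 and (P2) give
$$E_R^\infty(\rho)\le\Big(\frac2r+\eta\Big)\log(|A||B|)+g(\eta)\le\frac{C\log(|A||B|)}{\log(1/s)} .$$
The last step holds because $\log(|A||B|)\ge2$ and each of $1/r$, $\eta$, and $g(\eta)$ is $O(1/\log(1/s))$. This rules out $E_{\rm sq}=0$, and taking $s=E_{\rm sq}$ proves the claim. ∎

In particular, $E_R^\infty\ge\delta\log(|A||B|)$ forces $E_{\rm sq}\ge2^{-C/\delta}$ in every dimension. For such states, the trace-norm faithfulness bounds of [9,15] give only an inverse polynomial in the dimension.

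The exponent has the right order. For $\alpha_d^{\otimes m}$ with $d$ even and $m\le\sqrt d$, Eq. (4) gives $E_{\rm sq}\le3/\sqrt d$, while $(|A||B|)^{1/E_R^\infty}\le d^{10}$. So $C$ cannot be taken below $1/20$, even for states with arbitrarily large $E_R^\infty$.

## IX. Discussion

For coordinated local noise with separable catalysts of linear size, extendibility of any diverging order costs exactly as much as separability. The rate $2E_{\rm sq}$ in [1] thus depends essentially on acting on the third system. Behind this result is a de Finetti theorem with the optimal decay $1/\log k$, in contrast to the power laws known for restricted measurements.

Several questions remain open.

- For one-sided protocols we have proved only a lower bound. We do not know whether $\mathcal X_A$ equals the one-sided cost of separability, or whether Alice alone can profit from a catalyst of unrestricted size.
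- We have not determined the cost of the other conclusion in [1, Sec. IX], closeness to the separable states under one-way LOCC.
- Our proof of Theorem 2 uses regularization, and we do not know whether the same bound holds for $E_R$ itself.
- It would be interesting to decide whether $E_R^\infty\ge\delta\log(|A||B|)$ forces $E_{\rm sq}$ to be proportional to $\log(|A||B|)$ as well.

## Appendix: Strong converse

**Theorem 6.** *Let $R<E_R^\infty(\rho)$. Every $(n,M,k,\varepsilon)$ extendibility protocol with $k\ge2$ and $\log M\le nR$ satisfies*
$$1-\varepsilon\le\frac{2Q}{n\,[E_R^\infty(\rho)-R]\,\lfloor\log k\rfloor}+o(1).$$
*Here $Q$ is as in Theorem 3, and the $o(1)$ term depends only on $n$, $\rho$, and $R$. In particular, the fidelity tends to zero whenever $Q=o(n\log k)$.*

We use the following consequence of Uhlmann's theorem twice. Given states $\omega$ and $\gamma$ and a decomposition $\omega=\sum_i\omega^i$ into positive operators, there is such a decomposition $\gamma=\sum_i\gamma^i$ with
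$$F\Big(\bigoplus_i\omega^i,\ \bigoplus_i\gamma^i\Big)\ge F(\omega,\gamma). \tag{9}$$
To obtain it, extend $\gamma$ optimally to the index register and dephase that register.

The next lemma refines (P3) so that it applies to a single branch of a measurement.

**Lemma 3.** *Let $\gamma=\sum_{i=1}^M\gamma^i$ be a bipartite state with $\gamma^i\ge0$. Let $\Lambda_1,\dots,\Lambda_M$ be trace-nonincreasing completely positive maps with product Kraus operators and a common output space. Write $\sum_i\Lambda_i(\gamma^i)=q\nu$, where $\nu$ is a state and $q>0$. Then*
$$q\,[E_R^\infty(\nu)-\log M]\le E_R^\infty(\gamma)+1 .$$

**Proof.** Fix $b>E_R^\infty(\gamma)$. Choose $m$ and a separable $\sigma$ with $D(\gamma^{\otimes m}\|\sigma)<mb$. Let $L$ run through the multiples of $m$, and set $\sigma_L=\sigma^{\otimes L/m}$. The asymptotic equipartition property for the max-relative entropy [25, Sec. 6.4] provides states $\tilde\gamma\le2^{Lb}\sigma_L$ with $F(\tilde\gamma,\gamma^{\otimes L})\to1$.

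By (9), we can write $\tilde\gamma=\sum_{\mathbf i}\tilde\gamma^{\mathbf i}$, with $\mathbf i=(i_1,\dots,i_L)$, so that
$$\sum_{\mathbf i}\|\tilde\gamma^{\mathbf i}-\gamma^{i_1}\otimes\cdots\otimes\gamma^{i_L}\|_1\to0 .$$
Complete $\Lambda_i$ to an instrument by the functional $\Lambda_i^0(\cdot)=\operatorname{Tr}(\cdot)-\operatorname{Tr}\Lambda_i(\cdot)$. For $S\subseteq\{1,\dots,L\}$, define
$$\tilde\nu_S=\sum_{\mathbf i}\Big(\bigotimes_{t\in S}\Lambda_{i_t}\otimes\bigotimes_{t\notin S}\Lambda^0_{i_t}\Big)(\tilde\gamma^{\mathbf i}),\qquad q_S=q^{|S|}(1-q)^{L-|S|}.$$
Monotonicity of the trace distance gives $\sum_S\|\tilde\nu_S-q_S\nu^{\otimes|S|}\|_1\to0$. By Markov's inequality and the law of large numbers for the distribution $q_S$, we can choose $S=S_L$ with
$$|S|/L\to q,\qquad-\tfrac1L\log q_S\to h_2(q)\le1,\qquad\|\tilde\nu_S/q_S-\nu^{\otimes|S|}\|_1\to0 .$$

Replacing each $\Lambda_i^0$ by the trace can only increase $\tilde\nu_S$. For fixed indices on $S$, the sum of $\tilde\gamma^{\mathbf i}$ over the other indices is at most $\tilde\gamma\le2^{Lb}\sigma_L$. There are $M^{|S|}$ choices of the fixed indices, and the maps $\Lambda_i$ preserve separability without increasing the trace. Hence
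$$\tilde\nu_S\le2^{Lb}M^{|S|}\sigma_S$$
for some separable state $\sigma_S$.

The normalization of $\tilde\nu_S$ therefore has $E_R\le Lb+|S|\log M+L+o(L)$. By (P1) and (P2), the same bound holds for $|S|\,E_R^\infty(\nu)$. Divide by $L$, let $L\to\infty$, and let $b$ decrease to $E_R^\infty(\gamma)$. ∎

**Proof of Theorem 6.** Let $\mathcal W_i$ denote conjugation by $U^i\otimes V^i$. Apply (9) to $\omega=\sum_ip_i\mathcal W_i(\rho^{\otimes n}\otimes\theta)$ and the $k$-extendible state $\gamma$. By monotonicity of the fidelity, the state
$$\gamma'=\sum_i\operatorname{Tr}_{A'B'}\mathcal W_i^{-1}(\gamma^i)$$
satisfies $F(\gamma',\rho^{\otimes n})\ge1-\varepsilon$.

Fix a product of informationally complete measurements on $A$ and $B$, and let $P$ be its outcome distribution on $\rho$. Define a filter $\mathcal F$ as follows.

1. Permute the $n$ pairs at random.
2. Measure the first $s=\lceil\sqrt n\rceil$ pairs.
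3. If the empirical distribution is within $n^{-1/8}$ of $P$ in $\ell_1$ distance, accept and output the other $n-s$ pairs.

This map has product Kraus operators. It accepts $\rho^{\otimes n}$ with probability $1-o(1)$, so it accepts $\gamma'$ with probability $q\ge1-\varepsilon-o(1)$. If $q<n^{-1/8}$, the theorem follows.

Otherwise write $\mathcal F(\gamma')=q\nu$. The state $\nu$ is permutation invariant, and we call its one-pair marginal $\bar\rho$. Suppose that all $n$ pairs of $\gamma'$ were measured. The tested outcomes would then be a uniformly random sample. The expected $\ell_1$ distance between their empirical distribution and that of the remaining outcomes is therefore $O(s^{-1/2})$.

Conditioning on acceptance increases this expectation by a factor of at most $1/q$. The outcome distribution of $\bar\rho$ is thus within $O(n^{-1/8})$ of $P$, and informational completeness gives $\|\bar\rho-\rho\|_1=O(n^{-1/8})$. Repeated use of Lemma 2, followed by (P2), yields
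$$E_R^\infty(\nu)\ge(n-s)E_R^\infty(\bar\rho)\ge nE_R^\infty(\rho)-o(n).$$

Finally, apply Lemma 3 with $\Lambda_i=\mathcal F\circ\operatorname{Tr}_{A'B'}\circ\,\mathcal W_i^{-1}$, and then Theorem 2:
$$q\,n\,[E_R^\infty(\rho)-R]-o(n)\le E_R^\infty(\gamma)+1\le\frac{2Q}{\lfloor\log k\rfloor}+1 .$$
Rearranging proves the claim. ∎
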